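# The dimensions of quantum advantage for promise CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of finite relational structures $\mathbf Y\to\mathbf Y'$ has quantum advantage in dimension $d$ if some finite structure admits a quantum homomorphism to $\mathbf Y$ over $\mathbb C^d$ but no classical homomorphism to $\mathbf Y'$. We determine which sets of dimensions arise in this way. They are exactly the recursively enumerable sets that are closed under taking multiples and contain neither $1$ nor $2$. Each such set is realised by a pair whose promise CSP is decidable in polynomial time. The construction also shows that quantum advantage for pairs is undecidable, both when the dimension is unrestricted and in every sufficiently large fixed dimension.

## 1 Introduction

Two finite relational structures $\mathbf Y$ and $\mathbf Y'$ with a homomorphism $\mathbf Y\to\mathbf Y'$ define a *promise constraint satisfaction problem* $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$. Its input is a structure $\mathbf X$, and the task is to tell the case $\mathbf X\to\mathbf Y$ from the case $\mathbf X\not\to\mathbf Y'$ [AGH17, BBKO21]. Taking $\mathbf Y=\mathbf Y'$ gives the ordinary CSP.

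A homomorphism $\mathbf X\to\mathbf Y$ can be viewed as a perfect strategy in a two-player game. If the players share an entangled state with local space $H$, one obtains the weaker relation $\mathbf X\to_H\mathbf Y$ of *quantum homomorphism* [MR16, ABSZ17]. Ciardo [Cia24] says that the pair $(\mathbf Y,\mathbf Y')$ *has quantum advantage over $H$* if $\mathbf X\to_H\mathbf Y$ and $\mathbf X\not\to\mathbf Y'$ for some finite $\mathbf X$. He proves that this happens exactly when the *quantum minion* $\mathscr Q_H$, formed by the projective measurements on $H$, has no homomorphism to the polymorphism minion of the pair.

There is one quantum minion for each space $H$. Hence, every pair determines a set of integers
$$\operatorname{Adv}(\mathbf Y,\mathbf Y')=\{d\in\mathbb N:(\mathbf Y,\mathbf Y')\text{ has quantum advantage over }\mathbb C^d\}.$$
For instance, this set is empty for $2$-colouring and equals $\{3,4,\dots\}$ for $3$-colouring [Cia24]. For linear equations modulo $n$, it consists of the $d\ge3$ that have a common factor with $n$ [Fre26].

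**Question 1.** Which subsets of $\mathbb N$ are of the form $\operatorname{Adv}(\mathbf Y,\mathbf Y')$?

Three restrictions are easy to see. The set avoids $1$ and $2$ by [Cia24]. It is closed under multiples, because a strategy can be tensored with an identity. It is recursively enumerable, because one can search for $\mathbf X$.

One might expect much more structure. The examples above are eventually periodic. So is the set of dimensions contributed by any single $\mathbf X$, since direct sums make that set closed under addition.

**Contributions.** We show that there is no further restriction.

**Theorem 2.** *A set $D\subseteq\mathbb N$ equals $\operatorname{Adv}(\mathbf Y,\mathbf Y')$ for some pair of finite structures $\mathbf Y\to\mathbf Y'$ if and only if $D$ is recursively enumerable, is closed under multiples, and contains neither $1$ nor $2$. In this case, the pair can be chosen so that $\operatorname{PCSP}(\mathbf Y,\mathbf Y')$ is decidable in polynomial time.*

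For example, some finite pair has quantum advantage exactly in the composite dimensions. Another has it exactly in the dimensions that are not squarefree. For a third, the set of dimensions is not computable. Above a fixed dimension our construction is effective, which gives the next result.

**Theorem 3.** *There is a constant $d_0$ such that the following hold for pairs of finite structures $\mathbf Y\to\mathbf Y'$.*

1. *Deciding whether a given pair has quantum advantage in some finite dimension is RE-complete.*
2. *For each fixed $d\ge d_0$, deciding whether a given pair has quantum advantage over $\mathbb C^d$ is RE-complete.*
3. *No total computable function of the pair bounds the least dimension of quantum advantage whenever that dimension exists.*

The proofs have three steps.

*(i)* We describe pairs by finitely many rules for labelling tuples of commuting observables. A pair has no advantage over $H$ exactly when the observables on $H$ can be labelled according to its rules (Section 3).

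*(ii)* We prove that, in dimension at least $9$, every measure with values in $\mathbb Z_m$ is a multiple of the rank (Section 4). As a result, for $m\ge 9$, asking for such a measure with nonzero total excludes the dimension $m$ and allows every dimension not divisible by $m$. The difficulty is to impose this condition for all $m\in D$ with finitely many rules.

*(iii)* We give rules that can be satisfied in every dimension and that force every labelling in large enough dimension to contain an infinite sequence of observables behaving like $0,1,2,\dots$ (Section 5). The labels compare $2$-adic absolute values. A Kochen–Specker argument starts the sequence, and a random Hadamard transform extends it. On this sequence we run a machine that enumerates the moduli (Section 6).

**Related work.** For a single structure, the existence of quantum advantage in some dimension is now understood. Following [Cia24, BŽ25], it was shown in [Cia26] to be equivalent to unbounded width, which is a decidable property [KKVW15]. The key case of linear equations was settled independently in [Cia26, DDZ26, Fre26]. The first and third of these works build on the study of group-valued measures by Harding, Jager, and Smith [HJS05], and our use of such measures as obstructions follows them. The proof in [Cia26] shows that a non-empty set $\operatorname{Adv}(\mathbf Y,\mathbf Y)$ contains $2p$ for some prime $p$. So even the multiples of $9$ cannot be realised by a single structure.

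The known undecidability results for perfect strategies [Slo19, JNVWY21] concern a given game in unbounded dimension. In a fixed dimension that problem is decidable, unlike the one in Theorem 3(2).

The work closest to ours in method is Larrauri's [Lar25]. It proves that solvability of a promise CSP by the relaxations BLP, AIP, and BLP+AIP is undecidable, by encoding tilings in the corresponding minions. We borrow the idea of making a finite template check a computation inside an infinite minion. Those encodings use distinguished elements of the minion. In $\mathscr Q_H$ the unitary group moves every non-trivial measurement, so the structure that carries the computation has to be found in an arbitrary labelling. This is the role of step *(iii)*. Valuations have been used to colour projective spaces before; see Hales and Straus [HS82].

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $[n]=\{1,\dots,n\}$. The integers modulo $m$ are denoted by $\mathbb Z_m$. The field of $2$-adic numbers is $\mathbb Q_2$, and its absolute value satisfies $|2|_2=\frac12$.

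### 2.1 Hilbert spaces

Throughout, $H$ is a nonzero finite-dimensional complex Hilbert space with identity $I$. All projectors are orthogonal projectors. A self-adjoint operator is *supported on* a subspace $V$ if it vanishes on $V^\perp$. Operators supported on orthogonal subspaces commute.

A *measurement* indexed by a finite set is a family of mutually orthogonal projectors, possibly zero, with sum $I$. For finite $\Gamma\subseteq\mathbb R^r$, the formula $A_i=\sum_{\gamma\in\Gamma}\gamma_iP_\gamma$ is a bijection between measurements indexed by $\Gamma$ and $r$-tuples of commuting self-adjoint operators whose joint spectrum is contained in $\Gamma$.

### 2.2 Quantum homomorphisms

For similar finite structures, $\mathbf X\to_H\mathbf Y$ means that there are measurements $(p_{x,y})_{y\in Y}$, one for each $x\in X$, with the following property. For each tuple $(x_1,\dots,x_r)\in R^{\mathbf X}$, the measurements of $x_1,\dots,x_r$ commute, and $p_{x_1,y_1}\cdots p_{x_r,y_r}=0$ unless $(y_1,\dots,y_r)\in R^{\mathbf Y}$.

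Let $\mathbb F_H(\mathbf Y)$ be the free structure of $\mathscr Q_H$ generated by $\mathbf Y$. Its vertices are the measurements indexed by $Y$. A tuple of vertices is in the relation $R$ if it is the tuple of marginals of a measurement indexed by $R^{\mathbf Y}$.

**Theorem 4** ([Cia24]). *We have $\mathbf X\to_H\mathbf Y$ if and only if $\mathbf X\to\mathbb F_H(\mathbf Y)$. No pair has quantum advantage over $H$ when $\dim H\le2$.*

### 2.3 Frames and measures

A *frame* is a measurement consisting of rank-one projectors.

**Theorem 5** ([KS67]). *There is a finite family $\mathcal K$ of real frames in dimension $3$ such that no set of projectors meets each frame of $\mathcal K$ in exactly one element.*

We fix such a family, and let $\Omega$ be the set of projectors occurring in it.

A *$\mathbb Z_m$-measure* on $H$ is a map $\lambda$ from projectors to $\mathbb Z_m$ such that $\lambda(P+Q)=\lambda(P)+\lambda(Q)$ whenever $PQ=0$.

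**Theorem 6.**

1. ([VN21]) *If a function from the unit sphere of $\mathbb R^3$ to $\mathbb Z_2$ sums to $1$ on every orthonormal basis, then it is constant.*
2. ([Fre26, Theorems 2 and 6]) *For an odd prime $p$, no $\mathbb Z_p$-measure on $\mathbb C^p$ has $\lambda(I)=1$.*

We need the second part only for $p\in\{3,5,7\}$, and only to treat dimensions below $9$.

### 2.4 Machines and constants

A *register machine* has finitely many states and finitely many registers holding elements of $\mathbb N_0$. An instruction either increments a register, or branches on whether a register is zero and decrements it if it is not. By [Min67], there is an absolute constant $\rho\ge5$ with the following property. From a Turing machine enumerating a set $F\subseteq\mathbb N_0^5$, one can compute a machine with $\rho$ registers that halts from the initial contents $(\mathbf x,0,\dots,0)$ exactly when $\mathbf x\in F$.

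We fix
$$K=2(\rho+11),\qquad T=\text{a power of two with }T\ge288K,\qquad d_0=T\cdot3^{|\Omega|+1}.$$
An *observable* is a self-adjoint operator with eigenvalues in $\Lambda=\{-T,\dots,T\}\subseteq\mathbb Z$. A *context* is a tuple of pairwise commuting observables, with repetitions allowed.

## 3 Local theories

This section introduces a language for describing pairs of structures.

**Definition 7.** A *local theory* $\Theta$ consists of finitely many predicate symbols and finitely many *axioms* $(\Gamma,\varphi)$. Here $\emptyset\ne\Gamma\subseteq\Lambda^r$, and $\varphi(\alpha_1,\dots,\alpha_r)$ is a Boolean combination of atoms $R(\alpha_{i_1},\dots,\alpha_{i_k})$.

A *model of $\Theta$ over $H$* gives a truth value to $R(\mathbf A)$ for every predicate $R$ and every context $\mathbf A$ of the appropriate length. For each axiom $(\Gamma,\varphi)$, the formula $\varphi$ must hold on all contexts with joint spectrum contained in $\Gamma$.

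Through $\Gamma$, an axiom can assume conditions such as $A_3=A_1+A_2$, $A=I$, $A^2=A$, $AB=0$, or $\ker A\subseteq\ker B$. We shall therefore write expressions such as $0$, $I$, $2A$, and $A+B$ directly in axioms. Each axiom is asserted whenever the operators displayed in it are commuting observables.

**Proposition 8.** *From a local theory $\Theta$ one can compute finite structures $\mathbf Y_\Theta,\mathbf Y'_\Theta$ with the following property. For each $H$, the theory $\Theta$ has a model over $H$ if and only if $\mathbf X\to_H\mathbf Y_\Theta$ implies $\mathbf X\to\mathbf Y'_\Theta$ for all finite $\mathbf X$.*

*Proof.* By repeating arguments, we may assume that all predicates have the same arity $k$. The domain of $\mathbf Y_\Theta$ is $\Lambda^k$. The domain of $\mathbf Y'_\Theta$ consists of all sets of predicate symbols.

For each axiom $(\Gamma,\varphi)$ in $r$ variables, introduce a relation whose coordinates are indexed by the maps $\iota:[k]\to[r]$. In $\mathbf Y_\Theta$, it consists of the tuples $(\gamma\circ\iota)_\iota$ for $\gamma\in\Gamma$. In $\mathbf Y'_\Theta$, it consists of the tuples $(c_\iota)_\iota$ that satisfy $\varphi$ when the atom $R(\alpha\circ\iota)$ is read as $R\in c_\iota$.

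The vertices of $\mathbb F_H(\mathbf Y_\Theta)$ are the contexts of length $k$. The relation associated with $(\Gamma,\varphi)$ consists of the tuples $(\mathbf A\circ\iota)_\iota$, where $\mathbf A$ is a context with joint spectrum in $\Gamma$. Thus, a model over $H$ is the same as a homomorphism $\mathbb F_H(\mathbf Y_\Theta)\to\mathbf Y'_\Theta$. The target is finite, so by compactness such a homomorphism exists exactly when every finite substructure has one. The statement now follows from Theorem 4. ∎

In particular, if $\Theta$ has a model over some space, then $\mathbf Y_\Theta\to\mathbf Y'_\Theta$.

Our models will all be built in the same way. Each observable receives a *value* in $\mathbb Q_2$ and a *trace* in $\mathbb Z$. Each predicate comes with an *intended meaning*, which is a condition on the values and traces of its arguments.

**Definition 9.** A *weighting of total $d$* of $\Gamma\subseteq\Lambda^r$ consists of maps $w:\Gamma\to\mathbb Q_2$ and $n:\Gamma\to\mathbb Z$ such that $\sum_\gamma n(\gamma)=d$ and the nonzero entries of $w$ form a non-empty $\mathbb Q$-linearly independent family. It gives the $i$-th variable the value $\sum_\gamma\gamma_iw(\gamma)$ and the trace $\sum_\gamma\gamma_in(\gamma)$.

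A theory is *$d$-sound* if, for each axiom $(\Gamma,\varphi)$ and each weighting of $\Gamma$ of total $d$, the intended meanings satisfy $\varphi$.

**Proposition 10.** *Let $\Theta$ be a local theory.*

1. *If $\Theta$ is $d$-sound, then it has a model over $\mathbb C^d$.*
2. *If $\Theta$ is $1$-sound, then $\operatorname{PCSP}(\mathbf Y_\Theta,\mathbf Y'_\Theta)$ is decidable in polynomial time.*

*Proof of (1).* The self-adjoint operators on $\mathbb C^d$ and the field $\mathbb Q_2$ both have dimension $2^{\aleph_0}$ over $\mathbb Q$. Choose an injective $\mathbb Q$-linear map $\mu$ from the former to the latter. Give each observable $A$ the value $\mu(A)$ and its usual trace, and interpret the predicates as intended.

Consider a context with joint measurement $(P_\gamma)_{\gamma\in\Gamma}$. The nonzero $P_\gamma$ are linearly independent. Hence, $w(\gamma)=\mu(P_\gamma)$ and $n(\gamma)=\operatorname{rk}P_\gamma$ form a weighting of total $d$, and this weighting induces the chosen values and traces. So all axioms hold. ∎

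The second part is proved in Appendix A.

## 4 $\mathscr Q_H$ and measures modulo $m$

We shall detect the dimension of $H$ through the next result. It is essential for us that the threshold in its first part does not depend on $m$.

**Theorem 11.** *Let $\lambda$ be a $\mathbb Z_m$-measure on $H$.*

1. *If $\dim H\ge9$, then there is $c\in\mathbb Z_m$ such that $\lambda(P)=c\operatorname{rk}P$ for all $P$.*
2. *If $\dim H=m\ge3$, then $\lambda(I)=0$.*

The proof rests on the fact that certain changes of basis can be carried out by adding commuting operators only. We state this in a form that will also serve in Section 5.

For an orthonormal tuple $\mathbf e=(e_x)_x$ of length $t$, put
$$Z_{xy}=e_xe_x^*-e_ye_y^*,\qquad X_{xy}=e_xe_y^*+e_ye_x^*\qquad(x\ne y).$$
The *chart* of $\mathbf e$ is the set $\mathcal S(\mathbf e)$ of all $Z_{xy}$ and $\pm X_{xy}$. It does not change if we permute the vectors or change their signs. Let $\mathcal L(\mathbf e)$ be the additive group that it generates.

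Suppose that $t=2^n$ with $2\le t\le T$, and index $\mathbf e$ by $\mathbb F_2^n$. The real symmetric Pauli operators of $\mathbf e$ are
$$W_{a,b}=\sum_x(-1)^{b\cdot x}e_{x+a}e_x^*\qquad(a\cdot b=0,\ (a,b)\ne(0,0)).$$
An orthonormal tuple $\mathbf f$ of length $t$ is a *neighbour* of $\mathbf e$ if it has the same set of operators $\pm W_{a,b}$. Applying the Hadamard matrix $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to some of the $n$ tensor factors produces a neighbour. Indeed, up to sign, it exchanges $a_i$ and $b_i$ on those factors.

A partial function $\xi$ from observables to an abelian group is *locally additive* if the following holds. Whenever $A,B$ are commuting elements of its domain and $A\pm B$ is an observable, $A\pm B$ is in the domain and $\xi(A\pm B)=\xi(A)\pm\xi(B)$.

**Lemma 12.** *Let $\xi$ be locally additive and defined on $\mathcal S(\mathbf e)$. Then its restriction to $\mathcal S(\mathbf e)$ extends to a group homomorphism $\hat\xi$ on $\mathcal L(\mathbf e)$. If $\mathbf f$ is a neighbour of $\mathbf e$ and $B\in\mathcal S(\mathbf f)$, then $\frac t2B$ lies both in $\mathcal L(\mathbf e)$ and in the domain of $\xi$, and*
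$$\xi\left(\tfrac t2B\right)=\hat\xi\left(\tfrac t2B\right).$$

*Proof.* The operators $Z_{x0}$ and the operators $X_{xy}$, one for each unordered pair, form a basis of $\mathcal L(\mathbf e)$. Every other member of the chart is the negative of a basis element or a commuting difference $Z_{x0}-Z_{y0}$. This proves the first claim.

Each $W_{a,b}$ is a sum of $t/2$ members of $\mathcal S(\mathbf e)$ with mutually orthogonal supports. Hence, $\xi$ and $\hat\xi$ are defined and agree on all $\pm W_{a,b}$. In the other direction, for $a=x+y\neq0$, orthogonality of characters gives
$$\tfrac t2Z_{xy}=\sum_{b:\,b\cdot a=1}(-1)^{b\cdot x}W_{0,b},\qquad \tfrac t2X_{xy}=\sum_{b:\,b\cdot a=0}(-1)^{b\cdot x}W_{a,b}.$$
In each sum, the terms commute and all partial sums are observables. Applying these two identities to $\mathbf f$ proves the second claim. ∎

We also need an elementary fact about functions on a sphere, which is proved in Appendix A.

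**Lemma 13.** *Let $p$ be an odd prime, and let $\chi$ be a function from the unit sphere of $\mathbb R^5$ to $\mathbb Z_p$ with $\chi(-v)=-\chi(v)$. Suppose that, for orthonormal $v_1,\dots,v_4$, the sum $\sum_k\chi(v_k)$ depends only on $\sum_kv_k$. Then $\chi=0$.*

*Proof of Theorem 11.* Call $H$ *$p$-rigid* if every $\mathbb Z_p$-measure on $H$ is constant on rank-one projectors. If $H$ is $p$-rigid for every prime $p\mid m$, then $\lambda$ is a multiple of the rank. To see this, subtract a multiple of the rank so that $\lambda$ vanishes on one rank-one projector. If its values generate a nonzero subgroup of $\mathbb Z_m$, compose $\lambda$ with a surjection from that subgroup to some $\mathbb Z_p$. The result is a nonzero measure that vanishes on a rank-one projector, which contradicts $p$-rigidity.

Every space of dimension at least $3$ is $2$-rigid. Indeed, any two lines are spanned by unit vectors with real inner product, and these lie in the real span of an orthonormal triple. On the unit sphere of this real span, a $\mathbb Z_2$-measure has the same sum on all orthonormal bases. After adding the constant $1$ if necessary, Theorem 6(1) applies.

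Now let $p$ be odd, let $\dim H\ge9$, and let $\nu$ be a $\mathbb Z_p$-measure. For an observable with spectral decomposition $A=\sum_aaP_a$, put $\xi(A)=\sum_aa\,\nu(P_a)$. Computing in a common eigenbasis shows that $\xi$ is locally additive. For orthonormal $u,w$, put $\beta(u,w)=\xi(uw^*+wu^*)$. This is the difference between the values of $\nu$ on the lines spanned by $u+w$ and $u-w$. Every two orthogonal lines arise in this way, and any two lines have a common orthogonal line. It is therefore enough to prove that $\beta=0$.

Given $u$ and $w$, choose orthonormal vectors $u_1,\dots,u_5,w_1,\dots,w_4$ such that $u=\frac12(u_1+\dots+u_4)$ and $w=\frac12(w_1+\dots+w_4)$. Let $E$ be the real span of $u_1,\dots,u_5$. For unit vectors $v\in E$, define $\chi(v)=\sum_l\beta(v,w_l)$, so that $\chi(-v)=-\chi(v)$.

Take orthonormal $v_1,\dots,v_4\in E$. Applying the Hadamard matrix to two factors of $(v_1,\dots,v_4,w_1,\dots,w_4)$ gives a neighbour that contains $v=\frac12\sum_kv_k$ and $w$. Since $4(vw^*+wv^*)=\sum_{k,l}(v_kw_l^*+w_lv_k^*)$, Lemma 12 yields
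$$4\beta(v,w)=\sum_{k=1}^4\chi(v_k).$$
By Lemma 13, $\chi=0$. Taking $v_k=u_k$ gives $\beta(u,w)=0$. This proves (1).

Part (2) follows from (1) when $m\ge9$. For $m\in\{3,5,7\}$ it follows from Theorem 6(2), because a nonzero total can be rescaled to $1$. For $m\in\{4,8\}$ it follows from $2$-rigidity.

For $m=6$, we also need that $\mathbb C^6$ is $3$-rigid. By the case $m=3$, a $\mathbb Z_3$-measure vanishes on all projectors of rank $3$. Any two lines in $\mathbb C^6$ have a common orthogonal plane, so they have the same measure. ∎

## 5 $\mathscr Q_H$ and the $2$-adic ruler

In this section, we construct a theory $\Theta_0$ that has models in all dimensions, and whose models in dimension at least $d_0$ all contain a copy of $\mathbb N_0$.

The theory has binary predicates $\preceq$ and $\mathsf{Res}_c$ for $c\in\mathbb Z_{16}$. Writing $\mu(A)$ for the value of $A$, their intended meanings are as follows.

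- $A\preceq B$ means that $|\mu(A)|_2\le|\mu(B)|_2$.
- $\mathsf{Res}_c(A,N)$ means that $\mu(N)\ne0$ and $\mu(A)/\mu(N)$ is a $2$-adic integer congruent to $c$ modulo $16$.

We write $A\sim B$ if $A\preceq B$ and $B\preceq A$, and we write $A\prec B$ if $B\preceq A$ fails. The axioms are the following.

- **(V1)** The relation $\preceq$ is reflexive, total, and transitive. Moreover, $0\preceq A$ and $-A\sim A$.
- **(V2)** If $A\preceq N$ and $B\preceq N$, then $A+B\preceq N$.
- **(V3)** $A\preceq B$ if and only if $2A\preceq2B$.
- **(V4)** $0\prec I$. If $A\preceq0$ and $\ker A\subseteq\ker B$, then $B\preceq0$.
- **(V5)** If $0\prec N$ and $A\preceq N$, then $\mathsf{Res}_c(A,N)$ holds for exactly one $c$, which we denote by $[A/N]$. This residue is odd if and only if $A\sim N$. If also $B\preceq N$, then $[(A+B)/N]=[A/N]+[B/N]$.
- **(V6)** If $0\prec N$, $2A\preceq N$, and $[2A/N]$ is even, then $A\preceq N$.

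The theory $\Theta_0$ is $d$-sound for every $d$. Axiom (V4) follows from the linear independence in Definition 9, and the others are basic properties of $\mathbb Q_2$.

For the rest of this section, fix an arbitrary model of $\Theta_0$ over $H$. It need not come from a map $\mu$. In particular, only commuting observables can be compared, and transitivity is available only for commuting triples. Within a context, (V1) and (V2) give
$$A\prec N\text{ and }B\prec N\ \Longrightarrow\ A+B\prec N,\qquad\qquad B\prec N\ \Longrightarrow\ N+B\sim N.\tag{1}$$
For the first implication, compare $A+B$ with the larger of $A$ and $B$. For the second, write $N=(N+B)-B$.

**Theorem 14.** *If $\dim H\ge d_0$, then there are mutually orthogonal $32$-dimensional subspaces $V_1,\dots,V_K$ and observables $U_i^a$, for $a\in[K]$ and $i\in\mathbb N_0$, with the following properties. Each $U_i^a$ is supported on $V_a$, has norm at most $T/2$, and satisfies, for all $b\ne a$,*
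$$0\prec U_i^a,\qquad U_i^a\sim U_i^b,\qquad 2U_{i+1}^a\sim U_i^b,\qquad U_0^b\preceq U_i^a.$$

We think of $U_i^a$ as the number $i$ written on the *track* $a$. Several tracks are needed because two observables on the same track may fail to commute.

Let $j\ge0$. An observable $N$ is *tight* for the scaled chart $2^j\mathcal S(\mathbf e)$ if

- $N$ vanishes on the vectors of $\mathbf e$, and $0\prec N$;
- $A\preceq N$ for every $A\in2^j\mathcal S(\mathbf e)$;
- $A\sim N$ for some $A\in2^j\mathcal S(\mathbf e)$.

The first step is to find one chart with a tight observable. If there were none, we could try to select the largest of three charts in every frame, in violation of Theorem 5. This selection can fail, because comparisons between two charts may form cycles. We show that such cycles are too rare to interfere.

**Lemma 15.** *If $\dim H\ge d_0$, then some observable is tight for the chart of some orthonormal $T$-tuple.*

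*Proof.* Suppose not. By (V2) and (V4), some rank-one projector $P$ satisfies $0\prec P$. Let $n=|\Omega|+1$, and choose a subspace of dimension $d_0$ containing the range of $P$. By (V4), the projector $P'$ onto this subspace satisfies $0\prec P'$. Identify the subspace with $\mathbb C^T\otimes(\mathbb C^3)^{\otimes n}$, and extend operators on it by zero.

Let $\mathcal S$ be the chart of the standard basis of $\mathbb C^T$. For a projector $Q$ on $(\mathbb C^3)^{\otimes n}$, put $\mathcal S_Q=\{B\otimes Q:B\in\mathcal S\}$. This is a chart when $Q$ has rank one. Call $Q$ *live* if $0\prec A$ for some $A\in\mathcal S_Q$. For orthogonal $Q$ and $Q'$, we say that

- $Q$ *beats* $Q'$ if some member of $\mathcal S_Q$ is strictly above all members of $\mathcal S_{Q'}$;
- $Q$ and $Q'$ *interlock* if each member of either set is strictly below some member of the other.

Two projectors cannot beat each other, and interlocking projectors are both live.

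*Claim 1. If $Q_1,Q_2,Q_3$ are mutually orthogonal, then $Q_1$ does not interlock with both $Q_2$ and $Q_3$.*

Assume that it does. Choose $A\in\mathcal S_{Q_1}$ that is strictly above as many members of $\mathcal S_{Q_2}\cup\mathcal S_{Q_3}$ as possible. Take $B\in\mathcal S_{Q_2}$ and $C\in\mathcal S_{Q_3}$ strictly above $A$, and assume by symmetry that $B\preceq C$. Take $A'\in\mathcal S_{Q_1}$ with $C\prec A'$. Then also $B\prec A'$.

If $B_0\in\mathcal S_{Q_2}$ and $B_0\prec A$, then $B_0\prec C$, and hence $B_0\prec A'$. Likewise, if $C_0\in\mathcal S_{Q_3}$ and $C_0\prec A$, then $C_0\prec B$, and hence $C_0\prec A'$. Each use of transitivity here involves one member of each of the three sets, so it takes place in a context. Thus $A'$ is strictly above every member that is strictly below $A$, and also above $B$. This contradicts the choice of $A$.

*Claim 2. Let $Q_1,Q_2,Q_3$ be mutually orthogonal rank-one projectors with sum $Q$. Suppose that at least one is live and no two interlock. Then exactly one $Q_i$ beats $Q-Q_i$.*

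First, consider two of the projectors, at least one of them live. As they do not interlock, some member $N$ of one chart is weakly above the entire other chart. If $0\prec N$, then all these comparisons are strict, since $N$ is not tight. If $N\preceq0$, then the second projector is not live, so the first is live and beats it. In both cases, one of the two beats the other.

Next, after renumbering, some $N\in\mathcal S_{Q_1}$ is strictly above all of $\mathcal S_{Q_2}\cup\mathcal S_{Q_3}$. This is clear if only one projector is live. Otherwise, beating is a tournament on the three projectors, so we may assume that $Q_1$ beats $Q_2$ and $Q_2$ beats $Q_3$. By transitivity, the witness for the first of these facts is the required $N$.

Write $N=B\otimes Q_1$. By (1), $Q_1$ beats $Q_2+Q_3$. Also by (1), $B\otimes(Q_1+Q_3)\sim N$, so $Q_1+Q_3$ beats $Q_2$. In the same way, $Q_1+Q_2$ beats $Q_3$. This proves Claim 2.

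We now identify each tuple in $\Omega^n$ with the tensor product of its entries. Let $\mathcal A$ be the set of live tuples. This set is non-empty. Indeed, $P'$ is a sum of orthogonal projectors $e_xe_x^*\otimes Q$ with $Q\in\Omega^n$. By (V2), one of them is strictly above $0$, and by (V4) so is $Z_{xy}\otimes Q$.

A *$j$-axis* is a set of $|\Omega|$ tuples that agree outside the coordinate $j$. We claim that every axis meeting $\mathcal A$ contains two interlocking tuples. Each frame of $\mathcal K$ gives three tuples on the axis, and their sum $Q$ does not depend on the frame. By (V4), $Q$ is live. By (V2), each of these triples has a live member. If no two tuples on the axis interlock, Claim 2 shows that the set of tuples $Q'$ that beat $Q-Q'$ meets each triple exactly once. This contradicts Theorem 5.

Let $\mathcal A_j\subseteq\mathcal A$ consist of the tuples that interlock with a tuple on their own $j$-axis. We have shown that $|\mathcal A_j|\ge|\mathcal A|/|\Omega|$. Since $n>|\Omega|$, some tuple lies in two of the sets $\mathcal A_j$. This tuple and its two partners are mutually orthogonal, which contradicts Claim 1. ∎

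The second step changes the basis so that the values become $2$-adically larger. It also splits one large chart into many small ones.

**Lemma 16.** *Let $\mathbf e$ be an orthonormal $t$-tuple, where $t$ is a power of two and $32\le t\le T$. Suppose that $N$ is tight for $\mathcal S(\mathbf e)$. Then the span of $\mathbf e$ contains $\lceil t/288\rceil$ mutually orthogonal orthonormal $32$-tuples such that, for each such tuple $\mathbf g$, the observable $N$ is tight for $2^j\mathcal S(\mathbf g)$ for some $j$ with $2\le2^j\le t/2$.*

*Proof.* Define $\xi(A)=[A/N]$ on the observables $A$ that commute with $N$ and satisfy $A\preceq N$. This function is locally additive. It is defined on $\mathcal S(\mathbf e)$ and takes an odd value there.

Permute $\mathbf e$ uniformly at random and multiply its vectors by independent uniform signs. This does not change the chart. Let $\mathbf f$ be obtained by then applying the Hadamard matrix to all factors. By Lemma 12,
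$$\tfrac t2B\preceq N\quad\text{and}\quad\xi\left(\tfrac t2B\right)=\hat\xi\left(\tfrac t2B\right)\qquad\text{for all }B\in\mathcal S(\mathbf f).$$

Fix two indices $u\ne v$, and let $G=\frac t2(f_uf_v^*+f_vf_u^*)$. Then $G=ss^*-s's'^*$, where $s=\frac{\sqrt t}2(f_u+f_v)$ and $s'=\frac{\sqrt t}2(f_u-f_v)$. These two vectors have the form
$$s=\sum_{x\in C}\varepsilon_xe_x,\qquad s'=\sum_{x\notin C}\varepsilon_xe_x,$$
where $C$ is a uniformly random half of the indices and the $\varepsilon_x$ are independent uniform signs. We claim that $\hat\xi(G)\ne0$ in $\mathbb Z_{16}$ with probability at least $1/9$.

Suppose first that $\xi(X_{xy})\not\equiv0\pmod4$ for some $x,y$. The indices $x$ and $y$ lie in the same half with probability $(t/2-1)/(t-1)\ge15/31$. In that event, fixing $C$ and all other signs, we have
$$\sum_{\varepsilon_x,\varepsilon_y\in\{\pm1\}}\varepsilon_x\varepsilon_y\,G=\pm4X_{xy}.$$
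The right-hand side has nonzero image under $\hat\xi$. So one of the four choices has $\hat\xi(G)\ne0$, and the probability is at least $15/124>1/9$.

Suppose now that $\xi(X_{xy})\equiv0\pmod4$ for all $x,y$. Then some $\xi(Z_{xy})$ is odd, and $\hat\xi(G)$ modulo $4$ depends only on the diagonal of $G$. The indices $x$ and $y$ lie in different halves with probability at least $1/2$. Exchanging them changes the diagonal by $\pm2Z_{xy}$, so it changes $\hat\xi(G)$ by $2$ modulo $4$. The probability is therefore at least $1/4$. This proves the claim.

Split the indices of $\mathbf f$ into $t/32$ fixed blocks of size $32$. Call a block $\mathbf g$ *good* if $\xi(\frac t2B)\ne0$ for some $B\in\mathcal S(\mathbf g)$. The expected number of good blocks is at least $t/288$, so we can fix an outcome with at least $\lceil t/288\rceil$ of them.

For a good block, take the largest $i\in\{0,1,2,3\}$ such that every member of $\frac t{2^{i+1}}\mathcal S(\mathbf g)$ is weakly below $N$. Suppose that all these members have even residue. If $i<3$, then (V6) contradicts the choice of $i$. If $i=3$, then $\xi(\frac t2B)=8\,\xi(\frac t{16}B)=0$ for all $B\in\mathcal S(\mathbf g)$, so the block is not good. Hence, some residue is odd, and $N$ is tight for $\frac t{2^{i+1}}\mathcal S(\mathbf g)$ by (V5). Finally, $t/2^{i+1}\ge t/16\ge2$. ∎

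*Proof of Theorem 14.* We proceed in stages. At stage $i$, each $V_a$ has an orthonormal basis $\mathbf g_a$ and an exponent $j_a$ with $1\le2^{j_a}\le T/2$, such that
$$0\prec U_i^a\in2^{j_a}\mathcal S(\mathbf g_a),\qquad A\preceq U_i^b\ \text{ for all }A\in2^{j_a}\mathcal S(\mathbf g_a)\text{ and all }b\ne a.\tag{2}$$
Condition (2) implies that $U_i^a\sim U_i^b$ and that $U_i^b$ is tight for $2^{j_a}\mathcal S(\mathbf g_a)$.

To start, apply Lemma 15 and then Lemma 16 with $t=T$. We obtain $K$ mutually orthogonal tuples $\mathbf g_a$ and a single $N$ that is tight for each $2^{j_a}\mathcal S(\mathbf g_a)$. Let $V_a$ be the span of $\mathbf g_a$, and choose $U_0^a\sim N$ in the $a$-th scaled chart. Transitivity through $N$ gives (2).

Suppose that stage $i$ is complete. For each $a$ with $j_a=0$, apply Lemma 16 with $t=32$ and $N=U_i^b$ for some $b\ne a$, and replace $\mathbf g_a$ and $j_a$ by the result. Now every $a$ has $j_a\ge1$ and an element $B_a\in\mathcal S(\mathbf g_a)$ such that, for some $b\ne a$,
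$$2^{j_a}B_a\sim U_i^b,\qquad 2^{j_a}B\preceq U_i^b\ \text{ for all }B\in\mathcal S(\mathbf g_a).$$
The observables $U_i^b$ are equivalent and lie on different tracks, so this holds for every $b\ne a$.

Put $U_{i+1}^a=2^{j_a-1}B_a$. Then $2U_{i+1}^a\sim U_i^b$, and $0\prec U_{i+1}^a$ by (V3). Given $a\ne b$, choose a third track $c$. For each $B\in\mathcal S(\mathbf g_a)$, we have
$$2^{j_a}B\preceq U_i^c\sim2U_{i+1}^b.$$
By (V3), condition (2) holds at stage $i+1$ with each $j_a$ decreased by one.

It remains to prove that $U_0^b\preceq U_i^a$, which we know for $i=0$. For a third track $c$, (V2) gives $U_i^c\sim2U_{i+1}^a\preceq U_{i+1}^a$. By induction, $U_0^b\preceq U_i^c\preceq U_{i+1}^a$. ∎

## 6 Quantum advantage in prescribed dimensions

We now use the ruler to ask, with finitely many axioms, for a measure modulo every member of $D$.

**Proposition 17.** *Given a Turing machine that enumerates a set $D\subseteq\mathbb N$ closed under multiples, one can compute a local theory $\Theta_D$ such that*

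1. *$\Theta_D$ is $d$-sound for every $d\notin D$;*
2. *$\Theta_D$ has no model over $\mathbb C^d$ if $d\in D$ and $d\ge d_0$.*

*Proof.* We first write axioms about numbers and projectors. We then replace the numbers by observables.

*The arithmetic axioms.* Let $F$ be the recursively enumerable set of all $(m,x_1,\dots,x_4)\in\mathbb N_0^5$ such that
$$m\in D\quad\text{and}\quad\bigl(x_1+x_2\not\equiv x_3\ \text{ or }\ x_4\equiv0\bigr)\pmod m.$$
Take a machine with $\rho$ registers that halts exactly on $F$. We use the following predicates.

- For each state $q$, the predicate $\mathsf{Run}_q(\mathbf x,\mathbf y)$ means that the machine, started on $\mathbf x\in\mathbb N_0^5$, reaches the state $q$ with register contents $\mathbf y$.
- The predicate $\mathsf{Low}(m,x;P)$ means that $m\ge1$ and the least non-negative residue of $\operatorname{tr}P$ modulo $m$ is smaller than $x$.

The axioms are as follows.

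- **(A1)** $\mathsf{Run}_{\mathrm{start}}(\mathbf x,\mathbf x,0,\dots,0)$ holds. If one step of the machine leads from $(q,\mathbf y)$ to $(q',\mathbf y')$, then $\mathsf{Run}_q(\mathbf x,\mathbf y)$ implies $\mathsf{Run}_{q'}(\mathbf x,\mathbf y')$.
- **(A2)** For every projector $P$, $\mathsf{Low}(m,0;P)$ fails and $\mathsf{Low}(m+1,m+1;P)$ holds.
- **(A3)** Let $P_1,P_2$ be projectors with $P_1P_2=0$, and put $P_3=P_1+P_2$ and $P_4=I$. If $\mathsf{Low}(m,x_s;P_s)$ fails and $\mathsf{Low}(m,x_s+1;P_s)$ holds for each $s\in[4]$, then $\mathsf{Run}_{\mathrm{halt}}(m,x_1,\dots,x_4,\mathbf y)$ fails.

These statements can be written as finitely many universal implications, each with at most $\rho+9$ number variables. In each implication, the premise is a conjunction of conditions $x=0$ and $x=y+1$. The conclusion is a Boolean combination of atoms whose number arguments are variables.

Suppose that traces are additive integers and that $\operatorname{tr}I=d\notin D$. Then the intended meanings satisfy (A1)–(A3). For (A3), note that no member of $D$ divides $d$.

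*The local theory.* Give each predicate an extra first argument $O$, the *origin*. Replace each number variable $x$ by an observable $A_x$. Replace the premise $x=0$ by $A_x\sim O$, and the premise $x=y+1$ by $2A_x\sim A_y$. To each implication, add the premises $0\prec O$ and $O\preceq A_x$ for all its variables $x$. The theory $\Theta_D$ consists of $\Theta_0$, these translated axioms, and the following one.

- **(A4)** The truth value of $\mathsf{Run}_q$ or $\mathsf{Low}$ does not change when the origin or one number argument is replaced by a $\sim$-equivalent observable that commutes with all the arguments.

The intended meaning of a translated predicate is defined as follows. Suppose that $\mu(O)\ne0$ and that the number arguments satisfy $|\mu(A_s)|_2=2^{x_s}|\mu(O)|_2$ with $x_s\in\mathbb N_0$. Then it is the original meaning at the numbers $x_s$. In all other cases it is false. With this convention, the translated premises express exactly the original ones, and (A4) holds. This proves (1).

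*Reading a model.* Let $d\in D$ with $d\ge d_0$, and suppose that $\Theta_D$ has a model over $\mathbb C^d$. Take the observables $U_i^a$ from Theorem 14. Let $J\subseteq[K]$ have at least $\rho+11$ elements. Call a projector *$J$-readable* if it commutes with $U_i^a$ for all $a\in J$ and all $i$. For such a projector $P$, define
$$\mathsf{Low}^J(m,x;P)\quad\text{to be the truth value of}\quad\mathsf{Low}(U_0^a,U_m^b,U_x^c;P),$$
where $a,b,c\in J$ are distinct. Define $\mathsf{Run}_q^J$ in the same way, with distinct tracks for all the arguments.

These definitions do not depend on the tracks. Indeed, (A4) allows us to move one argument to an unused track. There is always an unused track, so any two choices of distinct tracks are connected by such moves.

The predicates $\mathsf{Low}^J$ and $\mathsf{Run}_q^J$ satisfy (A1)–(A3) for all numbers and all $J$-readable projectors. To check one implication, write its origin and its number variables on distinct tracks in $J$. Together with the projectors, these observables form a context. If the numbers satisfy the premise, then Theorem 14 gives the translated premise, and so the translated conclusion holds. If a variable is repeated within an atom, use (A4) to move the repetitions to tracks that this atom does not use. Thus each atom has the truth value defined above.

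For a $J$-readable $P$, let $\lambda_J(P)$ be the least $x\in\mathbb N_0$ such that $\mathsf{Low}^J(d,x+1;P)$ holds. By (A2), this number exists and $\mathsf{Low}^J(d,\lambda_J(P);P)$ fails. By (A1) and induction on time, the predicates $\mathsf{Run}_q^J$ hold on all configurations that the machine really reaches. Hence, (A3) shows that
$$\bigl(d,\lambda_J(P_1),\lambda_J(P_2),\lambda_J(P_1+P_2),\lambda_J(I)\bigr)\notin F$$
for all $J$-readable $P_1,P_2$ with $P_1P_2=0$. From now on, we regard $\lambda_J$ as taking values in $\mathbb Z_d$. Since $d\in D$, we have shown that $\lambda_J$ is additive and $\lambda_J(I)\ne0$.

Split $[K]$ into two halves $J_1$ and $J_2$, and let $H_s=\bigoplus_{a\in J_s}V_a$. A projector that is readable for both halves is $[K]$-readable, so $\lambda_{J_1}$ and $\lambda_{J_2}$ both agree with $\lambda_{[K]}$ on it.

All projectors supported on $H_s^\perp$ are $J_s$-readable. By Theorem 11(1), $\lambda_{J_s}$ equals $c_s$ times the rank on these projectors, for some $c_s\in\mathbb Z_d$. A line orthogonal to $H_1\oplus H_2$ shows that $c_1=c_2$. Call this common value $c$. The projector $P$ onto $H_1$ is $J_1$-readable and is supported on $H_2^\perp$. Therefore,
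$$\lambda_{J_1}(I)=\lambda_{J_2}(P)+\lambda_{J_1}(I-P)=c\operatorname{rk}P+c\,(d-\operatorname{rk}P)=0$$
in $\mathbb Z_d$. This contradiction proves (2). ∎

We can now prove the main results.

*Proof of Theorem 2.* Let $D=\operatorname{Adv}(\mathbf Y,\mathbf Y')$. It avoids $1$ and $2$ by Theorem 4. Tensoring all projectors with an identity shows that it is closed under multiples. For given $\mathbf X$ and $d$, the statement $\mathbf X\to_{\mathbb C^d}\mathbf Y$ is a first-order sentence over the real field, so it is decidable by Tarski's theorem. Running through all $\mathbf X$ and $d$ therefore enumerates $D$.

Conversely, let $D$ satisfy the three conditions. We extend $\Theta_D$ to deal with the finitely many $m\in D$ below $d_0$. For each such $m$, add unary predicates $\mathsf{Tr}_{m,c}$ for $c\in\mathbb Z_m$, meaning that the trace is congruent to $c$ modulo $m$. Add axioms stating that

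- every projector satisfies $\mathsf{Tr}_{m,c}$ for exactly one $c$;
- this $c$ is additive on orthogonal pairs of projectors;
- this $c$ is nonzero for $I$.

Let $\Theta$ be the resulting theory.

If $d\notin D$, then no member of $D$ divides $d$. So $\Theta$ is $d$-sound, and it has a model over $\mathbb C^d$ by Proposition 10(1). If $d\in D$, then $\Theta$ has no model over $\mathbb C^d$. This follows from Proposition 17 when $d\ge d_0$, and from Theorem 11(2) with $m=d$ when $3\le d<d_0$.

Since $1\notin D$, the theory $\Theta$ is $1$-sound. By Proposition 8, we have $\mathbf Y_\Theta\to\mathbf Y'_\Theta$ and $\operatorname{Adv}(\mathbf Y_\Theta,\mathbf Y'_\Theta)=D$. By Proposition 10(2), the promise CSP is decidable in polynomial time. ∎

*Proof of Theorem 3.* The problems in (1) and (2) are recursively enumerable by the search described in the previous proof. If $D$ is closed under multiples and has no element below $d_0$, then no extra predicates are needed. In that case, Propositions 8, 10, and 17 compute a pair with advantage set $D$ from an enumerator of $D$.

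Given a Turing machine $M$, let $D=\{d:d\ge d_0\}$ if $M$ halts, and let $D=\emptyset$ otherwise. An enumerator of $D$ is computable from $M$. This reduces the halting problem to the problems in (1) and (2).

For (3), use $D=\{d\ge d_0:M\text{ halts within }d\text{ steps}\}$. A computable bound on the least dimension of advantage would give a computable bound on the halting time. ∎

**Remark 18.** Sections 3 and 5, Theorem 11(1), and Proposition 17 hold over real Hilbert spaces with the same proofs. Thus, if $D$ is as in Theorem 2 and has no element below $9$, our pair has quantum advantage over $\mathbb R^d$ exactly when $d\in D$. In particular, Theorem 3 also holds over the reals.

**Remark 19.** The constant $d_0$ is very large, and we have not tried to optimise it. Theorem 2 covers all dimensions. However, we do not know whether the problem in Theorem 3(2) is undecidable for $3\le d<d_0$. Our method needs room for many orthogonal tracks, so it does not apply to $\mathbb C^3$.

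## A Omitted proofs

**Proposition 10(2), restated.** *If $\Theta$ is $1$-sound, then $\operatorname{PCSP}(\mathbf Y_\Theta,\mathbf Y'_\Theta)$ is decidable in polynomial time.*

The algorithm below is a simplified form of CLAP [CŽ23].

*Proof.* Let $\mathbf X$ be an instance. Each constraint $c$ of $\mathbf X$ has a scope $(x_\iota)_\iota$ and comes from an axiom $(\Gamma_c,\varphi_c)$. Take unknowns $z_{x,y}$ for $x\in X$ and $y\in\Lambda^k$, and unknowns $z_{c,\gamma}$ for $\gamma\in\Gamma_c$. Consider the linear system
$$\sum_{\gamma\in\Gamma_c}z_{c,\gamma}=1,\qquad z_{x_\iota,y}=\sum_{\gamma\in\Gamma_c:\ \gamma\circ\iota=y}z_{c,\gamma}.$$

First, reject if this system has no integer solution. Otherwise, fix an integer solution $n$. Then work over $\mathbb Q$ and repeat the following step for as long as possible. Find a pair $(c,\gamma)$, not yet deleted, such that the current system has no solution in which $z_{c,\cdot}$ is the indicator vector of $\gamma$. *Delete* this pair by adding the equation $z_{c,\gamma}=0$. At the end, accept if and only if the system has a rational solution.

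This takes polynomial time. A homomorphism $\mathbf X\to\mathbf Y_\Theta$ gives a $0/1$ solution that survives every deletion, so such instances are accepted.

Suppose that $\mathbf X$ is accepted. For each surviving pair $(c,\gamma)$, choose a solution $z^{(c,\gamma)}$ of the final system whose restriction to $c$ is the indicator vector of $\gamma$. Choose $\mathbb Q$-linearly independent numbers $\theta_{c,\gamma}\in\mathbb Q_2$, and put $w=\sum_{(c,\gamma)}\theta_{c,\gamma}z^{(c,\gamma)}$.

Fix a constraint $c$. At least one pair $(c,\gamma)$ survives, and $w_{c,\gamma}=0$ for the deleted pairs. For surviving pairs, the coefficient of $\theta_{c,\gamma}$ in $w_{c,\gamma'}$ is $1$ if $\gamma=\gamma'$ and $0$ otherwise, so these entries are linearly independent. Hence, $(w_{c,\cdot},n_{c,\cdot})$ is a weighting of $\Gamma_c$ of total $1$.

Send each $x\in X$ to the set of predicates whose intended meaning holds when the $i$-th argument has value $\sum_yy_iw_{x,y}$ and trace $\sum_yy_in_{x,y}$. Both $w$ and $n$ satisfy the second family of equations. So, at $x_\iota$, these are the value and trace that the weighting of $\Gamma_c$ gives to the variable $\iota(i)$. By $1$-soundness, this map is a homomorphism $\mathbf X\to\mathbf Y'_\Theta$. ∎

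**Lemma 13, restated.** *Let $p$ be an odd prime, and let $\chi$ be a function from the unit sphere of $\mathbb R^5$ to $\mathbb Z_p$ with $\chi(-v)=-\chi(v)$. Suppose that, for orthonormal $v_1,\dots,v_4$, the sum $\sum_k\chi(v_k)$ depends only on $\sum_kv_k$. Then $\chi=0$.*

*Proof.* Two orthonormal pairs with the same sum span at most three dimensions. They can therefore be extended by the same two further orthonormal vectors. It follows that, for orthonormal $v,v'$, the sum $\chi(v)+\chi(v')$ depends only on $v+v'$.

For $\|a\|^2=\frac12$, we may thus define $\psi(a)=\frac12(\chi(v)+\chi(v'))$, where $v,v'$ are orthonormal and $v+v'=2a$. If $a\perp b$ and $\|a\|^2=\|b\|^2=\frac12$, then $a+b$ and $a-b$ are orthonormal, and we obtain
$$\chi(a+b)=\psi(a)+\psi(b).\tag{3}$$

For $\|s\|\le1$, define
$$\Psi(s)=\tfrac12\bigl(\chi(s+x)+\chi(s-x)\bigr),\qquad\text{where }x\perp s\text{ and }\|x\|^2=1-\|s\|^2.$$
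We claim that this does not depend on $x$. Any two choices are orthogonal to a third, so it suffices to compare orthogonal choices $x$ and $x'$. Choose $r\perp s,x,x'$ with $\|r\|=\|s\|/2$, and put
$$a=\tfrac s2+r,\qquad b=\tfrac s2-r,\qquad y=\tfrac{x+x'}2,\qquad z=\tfrac{x-x'}2.$$
These four vectors are mutually orthogonal, and $\|a\pm y\|^2=\|b\pm z\|^2=\frac12$. Moreover,
$$s\pm x=(a\pm y)+(b\pm z),\qquad s\pm x'=(a\pm y)+(b\mp z).$$
By (3), both choices give $2\Psi(s)=\psi(a+y)+\psi(a-y)+\psi(b+z)+\psi(b-z)$. This proves the claim. Clearly, $\Psi$ extends $\chi$, and $\Psi(-s)=-\Psi(s)$.

Next, let $s\perp s'$ with $\|s+s'\|\le1$. Choose $x\perp s,s'$ with $\|x\|^2=1-\|s+s'\|^2$. Then
$$2\Psi(s)=\chi(s+s'+x)+\chi(s-s'-x),\qquad 2\Psi(s')=\chi(s'+s-x)+\chi(s'-s+x).$$
When we add these equations, the last terms cancel. Hence, $\Psi(s)+\Psi(s')=\Psi(s+s')$.

We finish with a standard argument for orthogonally additive functions (cf. [GS75]). Let $v$ be a unit vector, and let $\sigma,\tau\ge0$ with $\sigma+\tau\le1$. Choose $x\perp v$ with $\|x\|^2=\sigma\tau$. The vectors $\sigma v+x$ and $\tau v-x$ are orthogonal, so
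$$\Psi((\sigma+\tau)v)=\Psi(\sigma v+x)+\Psi(\tau v-x)=\Psi(\sigma v)+\Psi(\tau v).$$
Therefore, $\chi(v)=\Psi(v)=p\,\Psi(v/p)=0$. ∎
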